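\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\avg}{avg}
\begin{document}

\title{\textbf{Near-Optimal Convergence Rates of Dynamic String-Averaging
Projection Methods with Predetermined Strings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic string-averaging projection methods may change their strings at every
iteration. We ask how much speed this freedom can give if the strings must be
chosen in advance, without knowledge of the sets. For $m$ closed convex sets
with mean-square linear regularity constant $\kappa$, every static method with
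$O(m)$ projections per iteration needs, in the worst case, order $m\kappa^{2}$
projections to halve the distance to the intersection. We construct one explicit
sequence of strings, of length at most $2m$, that needs only
$O(\kappa^{2}\log^{5}m)$ projections, plus a term depending on $m$ alone, for all
such families in all Hilbert spaces. Up to the logarithmic factor this is the
expected rate of random projections, and it is optimal as $\kappa\to\infty$. A
sequence that is drawn at random and then fixed does not have this property: with
high probability it is almost $m$ times slower on some family of polyhedral cones.
The rate of our method is resilient to bounded perturbations.
\end{abstract}

\textbf{2020 Mathematics Subject Classification (MSC)}: 65K10, 90C25, 90C60

\section{Introduction}

Let $C_{1},C_{2},\dots,C_{m}$, $m\geq2$, be closed convex subsets of a real
Hilbert space $H$ with $C:=\cap_{i=1}^{m}C_{i}\neq\emptyset$. The \textit{convex
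feasibility problem} asks for a point of $C$. A \textit{string-averaging
projection} (SAP) \textit{method} \cite{ceh01} projects successively along each
of several strings of sets and averages the end-points. Censor and Zaslavski
\cite{cz13} let the strings and weights depend on the iteration, and proved
convergence and bounded perturbation resilience of the resulting \textit{dynamic
string-averaging projection} (DSAP) \textit{methods}. Their motive was load
balancing. In their work, as in later work such as \cite{brz18,bc25,rc26}, the
aim is to show that changing the strings does no harm. We ask whether it can help.

\begin{quote}
\textit{Can strings that vary according to a schedule fixed in advance,
independently of the sets, be faster than every static choice of strings and
weights of comparable size? If so, by how much?}
\end{quote}

We measure speed by the number of projections needed to halve the distance to
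$C$, under the linear regularity condition
\begin{equation}
d(x,C)^{2}\leq\kappa^{2}\Prox(x),\qquad
\Prox(x):=\frac{1}{m}\sum_{i=1}^{m}d(x,C_{i})^{2}.\label{eq:reg}
\end{equation}
The simultaneous method needs $O(m\kappa^{2})$ projections. The cyclic method can
need order $m^{2}\kappa^{2}$, even for hyperplanes, as Sun and Ye \cite{sy21}
showed; see \cite{yd26} for recent bounds in that case. For DSAP methods,
Bargetz, Reich and Zalas \cite[Theorem 9]{brz18} obtain
$O(\bar{q}\kappa_{\infty}^{2}/\Delta)$ iterations. Here $\bar{q}$ bounds the
string lengths, $\Delta$ bounds the weights from below, and $\kappa_{\infty}$ is
defined as $\kappa$ is, with the maximum in place of the mean. If each iteration
uses all the sets then $\bar{q}/\Delta\geq m$, and the best constants satisfy
$m\kappa_{\infty}^{2}\geq\kappa^{2}$. So this bound is never better than order
$m\kappa^{2}$ projections. By contrast, projecting onto independently and
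uniformly chosen sets needs only $O(\kappa^{2})$ projections in expectation
\cite{sv09,ll10,n10}.

Our answer is that dynamic strings gain a factor $m$, up to logarithms, when
$\kappa$ is large.

\begin{enumerate}
\item There is an explicit periodic DSAP schedule, depending only on $m$ and
using one string of length at most $2m$ per iteration, that needs
\begin{equation}
O\big(\kappa^{2}\log^{4}m\,(\log\log m)^{2}\big)+m^{O(\log m)}\label{eq:main}
\end{equation}
projections for every family satisfying (\ref{eq:reg}). For each fixed
$\epsilon\in(0,1)$, a variant needs $O(m^{\epsilon}\kappa^{2})+m^{O(1/\epsilon)}$
(Corollary \ref{cor:linear}).

\item In the worst case, every static method with $O(m)$ projections per
iteration needs order $m\kappa^{2}$ projections, and every DSAP method needs
order $\kappa^{2}$ (Theorem \ref{thm:static}).

\item The bound (\ref{eq:main}) cannot be obtained by fixing a typical random
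sequence. Such a sequence, of length $n$, makes almost no progress on some family
with $\kappa^{2}=O(n\log n/m)$ (Theorem \ref{thm:random}).
\end{enumerate}

The closest earlier question is that of Sun and Ye \cite[Section 1.3]{sy21}, who
ask whether deterministic coordinate descent can come close to the randomized
version. Their quadratic setting corresponds to hyperplanes. There, good orders
that depend on the system are studied in \cite{oz17,st22}. Our sets are
arbitrary, the dimension is unrestricted, and the sets may be chosen after the
schedule. In that generality Woodworth and Srebro \cite{ws16} proved that
deterministic minimization of an average of $m$ smooth convex functions must pay
a factor $m$. Their lower bound corresponds to $m\kappa$ in our notation, so it
is compatible with (\ref{eq:main}), which removes the factor $m$ from the
coefficient of $\kappa^{2}$. Our construction uses linear hashing over a finite
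field, an idea of Carter and Wegman \cite{cw79}, and the analysis uses a dyadic
decomposition of Rademacher--Menshov type.

Section \ref{sect:method} describes the schedule and Section \ref{sect:conv}
analyzes its convergence. Section \ref{sect:lower} contains the lower bounds, and
Section \ref{sect:pert} treats perturbations.

\section{The DSAP method and a universal schedule of
strings\label{sect:method}}

Let $P_{i}$ be the metric projection onto $C_{i}$. Since
$\langle P_{i}x-x,P_{i}x-P_{i}y\rangle\leq0$, expanding the square gives, for all
$x,y\in H$,
\begin{equation}
\|P_{i}x-y\|^{2}\leq\|x-y\|^{2}-\|P_{i}x-x\|^{2}
+2\|P_{i}x-x\|\,d(y,C_{i}).\label{eq:basic}
\end{equation}
In particular, projections do not increase the distance to any point of $C$, and
the squared steps along any sequence of projections starting at $x$ sum to at
most $d(x,C)^{2}$.

We use the terminology of \cite{cz13}. A \textit{string} is a vector
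$t=(t_{1},\dots,t_{q})$ of indices from $\{1,\dots,m\}$, repetitions being
allowed, and $P[t]:=P_{t_{q}}\cdots P_{t_{1}}$. A finite set $\Omega$ of strings
is \textit{fit} if every index occurs in one of them. For positive weights $w(t)$
with sum one, put $P_{\Omega,w}:=\sum_{t\in\Omega}w(t)P[t]$. A DSAP method is an
iteration $x^{k+1}=P_{\Omega_{k},w_{k}}(x^{k})$ with fit sets $\Omega_{k}$,
bounded string lengths and weights bounded away from zero. It is \textit{static}
if $(\Omega_{k},w_{k})$ does not depend on $k$.

Our schedule inserts $D$ levels of extra indices into the cyclic order. Each
level samples from a table that lists the indices which the lower levels are
about to use, on all dyadic time scales.

Fix an integer $D$ with $1\leq D\leq m$. Let $Q=2^{\alpha}$ be the power of two
with $2m\leq Q<4m$. Identify $\{0,\dots,Q-1\}$ with the field $\mathbb{F}$ of $Q$
elements, so that addition is bitwise addition modulo $2$. For $c=0,\dots,D$ put
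\[
\ell_{c}:=3\cdot2^{c}-2,\qquad n_{c}:=\alpha\ell_{c},\qquad
N_{c}:=2^{n_{c}},\qquad N:=N_{D}.
\]
Thus $N_{0}=Q$ and $N_{c+1}=Q^{2}N_{c}^{2}$. On $N$-periodic sequences
$f=(f_{j})_{j\in\mathbb{Z}}$ define the shift $(Sf)_{j}:=f_{j+1}$ and the
commuting averaging operators
\begin{gather*}
A_{T}:=\frac{1}{T}\sum_{\tau=0}^{T-1}S^{\tau},\qquad M:=A_{N},\qquad
E_{c}:=\frac{N_{c}}{N}\sum_{\tau=0}^{N/N_{c}-1}S^{\tau N_{c}},\\
U_{c}:=\frac{1}{n_{c}}\sum_{s=0}^{n_{c}-1}A_{2^{s}},\qquad
W_{c}:=\frac{M+U_{c}}{2}.
\end{gather*}

Let $g$ be the largest power of two with $gD\leq m$. Then $g>m/(2D)$ and $g$
divides $N_{0}$. Split $(1,\dots,m)$ into $g$ consecutive segments
$\sigma_{0},\dots,\sigma_{g-1}$ of length at most $2D$, and extend $\sigma_{j}$
with period $g$.

We define $N_{c}$-periodic index sequences $(i_{j}^{c})_{j\in\mathbb{Z}}$,
$c=1,\dots,D$, recursively. Let $0\leq c\leq D$ and suppose that
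$i^{1},\dots,i^{c}$ are known. Let $a_{j}^{c}(i)$ be the number of occurrences of
$i$ in $(\sigma_{j},i_{j}^{1},\dots,i_{j}^{c})$, and put
\[
\omega^{c}(i):=\frac{1}{3D}W_{c}a^{c}(i),\qquad\text{so that}\qquad
\sum_{i=1}^{m}\omega_{j}^{c}(i)\leq1.
\]
Form a \textit{table} $L_{j}^{c}:\mathbb{F}\rightarrow\{1,\dots,m\}$ by listing
each $i$ exactly $\lfloor m\omega_{j}^{c}(i)\rfloor+1$ times, which takes between
$m$ and $2m$ places, and filling the remaining places cyclically with
$1,\dots,m,1,\dots$. Fewer than $3m$ places remain to be filled. Hence the
fraction $\nu_{j}^{c}(i)$ of entries equal to $i$ satisfies
\begin{equation}
\frac{1}{4}\max\Big\{\frac{1}{m},\omega_{j}^{c}(i)\Big\}\leq\nu_{j}^{c}(i)
\leq\frac{1}{2}\omega_{j}^{c}(i)+\frac{2}{m}.\label{eq:nu}
\end{equation}
The tables are $N_{c}$-periodic in $j$. If $c<D$, write
\begin{equation}
j\equiv r+N_{c}(\mu+Q\lambda+Q^{2}b)\pmod{N_{c+1}},\label{eq:digits}
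\end{equation}
with $0\leq r,b<N_{c}$ and $0\leq\mu,\lambda<Q$. Regard $\mu,\lambda$ as elements
of $\mathbb{F}$, and $r,b$ as vectors in $\mathbb{F}^{\ell_{c}}$ through their
base-$Q$ digits. Let $\lambda^{\ast}:=\lambda$ if $\lambda\neq0$ and
$\lambda^{\ast}:=1$ otherwise. The next level is
\begin{equation}
u_{j}^{c}:=\lambda^{\ast}\mu+b\cdot r\in\mathbb{F},\qquad
i_{j}^{c+1}:=L_{r}^{c}(u_{j}^{c}).\label{eq:hash}
\end{equation}
For fixed $(r,\lambda,b)$ the map $\mu\mapsto u_{j}^{c}$ is a bijection, so
\begin{equation}
E_{c}\mathbf{1}[i^{c+1}=i]=\nu^{c}(i).\label{eq:law}
\end{equation}

We call $(\sigma_{j},i_{j}^{1},\dots,i_{j}^{D})$ the $j$-th \textit{column}. It
has at most $3D$ entries.

\begin{algorithm}
\label{alg}\textbf{The DSAP method with the universal schedule of depth $D$}

\textbf{Initialization}: take any $x^{0}\in H$.

\textbf{Iterative step}: let $t^{k}$ be the concatenation of the columns
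$kg,\dots,kg+g-1$, and set $x^{k+1}=P[t^{k}](x^{k})$.
\end{algorithm}

Each $t^{k}$ contains every index and has length $m+gD\leq2m$. Algorithm
\ref{alg} is therefore a DSAP method. Its strings repeat with period $N/g$, and
one period consists of at most $\Lambda:=3DN$ projections.

\section{Convergence analysis\label{sect:conv}}

Define the constants
\[
G:=2^{29}D^{2}\alpha^{4}(2m)^{2^{1-D}},\qquad
G_{0}:=64\Lambda^{10}=m^{O(2^{D})}.
\]
Our main theorem is stated for a general modulus of regularity, as is the
convergence theorem of \cite{cz13}.

\begin{theorem}
\label{thm:main}Let $\mathcal{B}$ be a closed ball with center in $C$, and
suppose that:

(i) $x^{0}\in\mathcal{B}$ and $0<\varepsilon\leq R:=d(x^{0},C)$.

(ii) $\delta>0$, and every $x\in\mathcal{B}$ with $\Prox(x)\leq\delta^{2}$
satisfies $d(x,C)\leq\varepsilon/2$.

(iii) $mk_{0}\geq GR^{2}/\delta^{2}+4G_{0}R^{2}/\varepsilon^{2}$.

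\noindent Then the iterates of Algorithm \ref{alg} satisfy
$d(x^{k},C)\leq\varepsilon$ for all $k\geq k_{0}$.
\end{theorem}

The proof rests on four lemmas. The first says that the tables of level $c$
dominate the upcoming indices of all levels, including the levels constructed
later.

\begin{lemma}
\label{lem:dom}For $0\leq c\leq D$ and every $i$, we have
$U_{c}E_{c}a^{D}(i)\leq80D\,\nu^{c}(i)$.
\end{lemma}

\begin{proof}
We suppress $i$. Inequalities between operators are meant pointwise on
nonnegative $N_{c}$-periodic sequences. On these, $A_{2^{s}}=M$ for
$s\geq n_{c}$, so $W_{c'}\leq M+U_{c}/2$ for $c'\geq c$. Comparing coefficients
gives $A_{T}A_{T'}\leq2A_{2T}$ for $T'\leq T$. At most $2n_{c}$ pairs of
exponents have a given maximum, and $n_{c}\geq2$. Hence
\[
U_{c}^{2}\leq\frac{4}{n_{c}}\sum_{s=1}^{n_{c}}A_{2^{s}}\leq4U_{c}+2M,\qquad
W_{c}W_{c'}\leq\frac{5}{4}M+\frac{1}{4}U_{c}^{2}\leq4W_{c}.
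\]
So $V_{c'}:=I+W_{c'}/(6D)$ satisfies $W_{c}V_{c'}\leq(1+\frac{2}{3D})W_{c}$.

By (\ref{eq:law}) and (\ref{eq:nu}), for $c\leq c'<D$,
\[
E_{c'}a^{c'+1}=a^{c'}+\nu^{c'}\leq V_{c'}a^{c'}+2/m.
\]
Applying $E_{c}$ and iterating, we get
$E_{c}a^{D}\leq V_{D-1}\cdots V_{c}(a^{c}+2D/m)$, the product being empty if
$c=D$. As $e^{2/3}<2$, it follows that
\[
W_{c}E_{c}a^{D}\leq2W_{c}a^{c}+4D/m=6D\omega^{c}+4D/m\leq40D\nu^{c}.
\]
Finally, $U_{c}\leq2W_{c}$.
\end{proof}

Write $\avg_{j}$ for the mean over $0\leq j<N$. We give $N$-periodic sequences in
$H$ the inner product $\langle y,z\rangle:=\avg_{j}\langle y_{j},z_{j}\rangle$.
Then $S$ is unitary and $E_{c}$ is the orthogonal projection onto the
$N_{c}$-periodic sequences.

\begin{lemma}
\label{lem:white}Let $0\leq c<D$, and let
$f:\mathbb{F}^{\ell_{c}}\times\mathbb{F}\rightarrow H$ satisfy
$\sum_{u}f(r,u)=0$ for every $r$. Put $\xi_{j}:=f(r,u_{j}^{c})$, with $r$ as in
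(\ref{eq:digits}). Then, for every $N$-periodic sequence $y$ in $H$,
\[
\langle\xi,y\rangle\leq\|\xi\|\sum_{s=0}^{n_{c+1}-1}2^{-(s+1)/2}
\|S^{2^{s}}y-y\|.
\]
\end{lemma}

\begin{proof}
Let $\Pi_{s}$ be the orthogonal projection that replaces a sequence by its mean
on each block $[h2^{s},(h+1)2^{s})$, $h\in\mathbb{Z}$. We claim that
\begin{equation}
\|\Pi_{s}\xi\|^{2}\leq2^{-s}\|\xi\|^{2},\qquad0\leq s\leq n_{c+1}.
\label{eq:white}
\end{equation}
If $2^{s}\geq QN_{c}$, summing over $\mu$ shows that $\Pi_{s}\xi=0$. Otherwise,
with $\oplus$ denoting bitwise addition,
\[
\|\Pi_{s}\xi\|^{2}=2^{-s}\sum_{e=0}^{2^{s}-1}
\avg_{j}\langle\xi_{j},\xi_{j\oplus e}\rangle,
\]
and it suffices to show that the terms with $e\neq0$ are nonpositive. Write
$e=r'+N_{c}\mu'$ and $u=u_{j}^{c}$. For uniformly distributed $j$, the variables
$r,u,\lambda,b$ are independent and uniform, and
\[
\xi_{j\oplus e}=f(r+r',\,u+\lambda^{\ast}\mu'+b\cdot r').
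\]
If $r'\neq0$, the mean of this vector over $b$ is zero. If $r'=0$ and
$\mu'\neq0$, then $\lambda^{\ast}\mu'$ takes each nonzero value once and the
value $\mu'$ once more. The term then equals
\[
Q^{-1}\avg_{r,u}\langle f(r,u),\,f(r,u+\mu')-f(r,u)\rangle,
\]
which is nonpositive by the Cauchy--Schwarz inequality. This proves
(\ref{eq:white}).

Since $\Pi_{0}=I$ and $\Pi_{n_{c+1}}\xi=0$,
\[
\langle\xi,y\rangle=\sum_{s=0}^{n_{c+1}-1}
\langle\Pi_{s}\xi,(\Pi_{s}-\Pi_{s+1})y\rangle.
\]
On a block of length $2^{s+1}$, the sequence $(\Pi_{s}-\Pi_{s+1})y$ equals
$\pm\frac{1}{2}$ times the mean of $S^{2^{s}}y-y$ over the left half of the
block. Hence $\|(\Pi_{s}-\Pi_{s+1})y\|^{2}\leq\frac{1}{2}\|S^{2^{s}}y-y\|^{2}$,
and the lemma follows.
\end{proof}

Let $\mathcal{T}$ be the product of the projections of one period, that is, of
the columns $0,\dots,N-1$. Let $\Phi(x)$ be the sum of the squared steps made in
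computing $\mathcal{T}x$. The next lemma is the central estimate. Its proof
starts from a trivial bound with a loss of order $m$, and each level replaces
the loss by roughly its square root.

\begin{lemma}
\label{lem:period}Let $x\in H$. For $0\leq j<N$ let $p_{j}$ be the point reached
from $x$ just before column $j$, and let $\bar{p}:=\avg_{j}p_{j}$. Then
\[
\Prox(\bar{p})\leq\frac{G}{16D}\,\eta^{2},\qquad\text{where}\quad
\eta^{2}:=\frac{\Phi(x)+\Lambda\|\mathcal{T}x-x\|^{2}}{N}.
\]
\end{lemma}

\begin{proof}
If $\eta=0$ then $\bar{p}=x\in C$, so let $\eta>0$. Let $\phi_{j}$ be the sum of
the squared steps in column $j$; then $\avg_{j}\phi_{j}\leq\eta^{2}$. Extend $p$
and $\phi$ with period $N$, and define, for $0\leq c\leq D$,
\[
y^{c}:=E_{c}p,\qquad
\rho_{c}^{2}:=\avg_{j}\sum_{i=1}^{m}\nu_{j}^{c}(i)\,d(y_{j}^{c},C_{i})^{2}.
\]

\textit{Step 1: the top level.} We have $y^{D}=p$. The string containing column
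$j$ has at most $2m$ steps, passes through $p_{j}$ and visits every $C_{i}$. So
$d(p_{j},C_{i})^{2}$ is at most $2m$ times the sum of $\phi$ over the $g$ columns
of that string. Averaging over $j$ gives $\rho_{D}^{2}\leq2mg\eta^{2}$, whence
\begin{equation}
\rho_{D}\leq2m\eta.\label{eq:top}
\end{equation}

\textit{Step 2: if $y^{c}$ is close to the sets, then it moves slowly.} We show
that
\begin{equation}
\frac{1}{n_{c}}\sum_{s=0}^{n_{c}-1}2^{-s}\|S^{2^{s}}y^{c}-y^{c}\|^{2}
\leq\eta^{2}+18\sqrt{D}\,\eta\rho_{c}.\label{eq:slow}
\end{equation}
For $y$ in the convex hull of the points $p_{j}$ we have
\begin{align}
\|p_{j+1}-y\|^{2}-\|p_{j}-y\|^{2}
&\leq2\Big(\phi_{j}\sum_{i}a_{j}^{D}(i)\,d(y,C_{i})^{2}\Big)^{1/2}\nonumber\\
&\quad+N\eta^{2}\,\mathbf{1}[j\equiv-1\bmod N].\label{eq:column}
\end{align}
The first term comes from summing (\ref{eq:basic}) over the column. The second
accounts for replacing $\mathcal{T}x$ by $p_{N}=x$. Indeed,
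$\|x-y\|^{2}\leq\Lambda\Phi(x)$, and therefore
\[
\|x-y\|^{2}-\|\mathcal{T}x-y\|^{2}\leq2\|\mathcal{T}x-x\|\,\|x-y\|\leq N\eta^{2}.
\]

Take $y=y_{j}^{c}$, sum (\ref{eq:column}) over the columns $j,\dots,j+T-1$, and
average over $j$. Since $S^{T}(p-y^{c})$ is orthogonal to all $N_{c}$-periodic
sequences, the left side becomes
\[
\|S^{T}p-y^{c}\|^{2}-\|p-y^{c}\|^{2}=\|S^{T}y^{c}-y^{c}\|^{2}.
\]
By the Cauchy--Schwarz inequality, the right side is at most
$T(2\eta\rho_{c,T}+\eta^{2})$, where
\[
\rho_{c,T}^{2}:=\avg_{j}\sum_{i}\big(A_{T}a^{D}(i)\big)_{j}\,
d(y_{j}^{c},C_{i})^{2}.
\]
As $y^{c}$ is $N_{c}$-periodic, we may replace $a^{D}$ here by $E_{c}a^{D}$. By
Lemma \ref{lem:dom}, the mean of $\rho_{c,2^{s}}^{2}$ over $0\leq s<n_{c}$ is then
at most $80D\rho_{c}^{2}$. Since $2\sqrt{80}<18$, we obtain (\ref{eq:slow}).

\textit{Step 3: if $y^{c+1}$ moves slowly, then $y^{c}$ is close to the sets.}
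Let $c<D$. Let $z_{j}$ be the mean of $p$ over all columns having the same pair
$(r,u^{c})$ as column $j$, and put $\xi:=z-y^{c}$. This sequence has the form
required in Lemma \ref{lem:white}. It is the orthogonal projection of $p$ onto
the space of all sequences of that form, and it is $N_{c+1}$-periodic. Thus
$\|\xi\|^{2}=\langle\xi,p\rangle=\langle\xi,y^{c+1}\rangle$. Lemma
\ref{lem:white} and (\ref{eq:slow}), applied at level $c+1$, give
\begin{equation}
\|\xi\|\leq n_{c+1}\big(\eta^{2}/2+9\sqrt{D}\,\eta\rho_{c+1}\big)^{1/2}.
\label{eq:xi}
\end{equation}
Write $K_{j}:=C_{i_{j}^{c+1}}$. This set depends only on $(r,u_{j}^{c})$, and it
is visited in column $j$. By convexity of the squared distance,
\[
\avg_{j}d(z_{j},K_{j})^{2}\leq\avg_{j}d(p_{j},K_{j})^{2}
\leq3D\avg_{j}\phi_{j}\leq3D\eta^{2}.
\]
By (\ref{eq:law}), $\rho_{c}^{2}=\avg_{j}d(y_{j}^{c},K_{j})^{2}$. Hence
\begin{equation}
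\rho_{c}\leq\sqrt{3D}\,\eta+\|\xi\|.\label{eq:rho}
\end{equation}

\textit{Step 4: descent through the levels.} Put
$\theta_{c}:=\max\{1,\rho_{c}/(\sqrt{D}\eta)\}$. By (\ref{eq:xi}),
(\ref{eq:rho}) and $2\leq n_{c+1}\leq6\alpha2^{c}$,
\[
\theta_{c}\leq\sqrt{3}+n_{c+1}\big(\tfrac{1}{2}+9\theta_{c+1}\big)^{1/2}
\leq4n_{c+1}\theta_{c+1}^{1/2}\leq24\alpha2^{c}\,\theta_{c+1}^{1/2}.
\]
Using (\ref{eq:top}) and $\sum_{c\geq0}2^{-c}=\sum_{c\geq0}c2^{-c}=2$, we get
\[
\theta_{0}\leq(2m)^{2^{-D}}\prod_{c=0}^{D-1}(24\alpha2^{c})^{2^{-c}}
\leq2304\,\alpha^{2}(2m)^{2^{-D}}.
\]
Finally, convexity and (\ref{eq:nu}) give
\[
\Prox(\bar{p})\leq\avg_{j}\Prox(y_{j}^{0})\leq4\rho_{0}^{2}
\leq4D\theta_{0}^{2}\eta^{2}.
\]
As $4\cdot2304^{2}<2^{25}$, the lemma is proved.
\end{proof}

It remains to control the displacement over a period.

\begin{lemma}
\label{lem:drift}Let $z_{l}:=\mathcal{T}^{l}x^{0}$, $R:=d(x^{0},C)$ and
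$n\geq64\Lambda^{9}$. Then
$\Lambda\sum_{l\geq n}\|z_{l+1}-z_{l}\|^{2}\leq R^{2}$.
\end{lemma}

\begin{proof}
Put $e_{l}:=z_{l+1}-z_{l}$. We have $\sum_{l}\Phi(z_{l})\leq R^{2}$, and both
$\|e_{l}\|^{2}$ and $d(z_{l},C_{i})^{2}$ are at most $\Lambda\Phi(z_{l})$.
Projections are firmly nonexpansive, that is,
\[
\|(P_{i}x-x)-(P_{i}y-y)\|^{2}\leq\|x-y\|^{2}-\|P_{i}x-P_{i}y\|^{2}.
\]
Sum this over a period for the trajectories starting at $z_{l+1}$ and $z_{l}$.
By the Cauchy--Schwarz inequality,
$\|e_{l+1}-e_{l}\|^{2}\leq\Lambda(\|e_{l}\|^{2}-\|e_{l+1}\|^{2})$. So $\|e_{l}\|$
is nonincreasing and
\[
\sum_{l\geq n}\|e_{l+1}-e_{l}\|^{2}\leq\Lambda\|e_{n}\|^{2}
\leq\Lambda^{2}R^{2}/n.
\]

Let $J:=4\Lambda^{3}$, so that $n\geq J^{3}$. By (\ref{eq:basic}), applying
$P_{i}$ increases the squared distance to $z_{l}$ by at most
$d(z_{l},C_{i})^{2}$. Hence
$\|z_{l+J}-z_{l}\|^{2}\leq J\Lambda^{2}\Phi(z_{l})$. Moreover,
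\[
\|e_{l}\|\leq J^{-1}\|z_{l+J}-z_{l}\|+\sum_{h=0}^{J-1}\|e_{l+h+1}-e_{l+h}\|.
\]
Squaring and summing yields
\[
\sum_{l\geq n}\|e_{l}\|^{2}\leq\frac{2\Lambda^{2}R^{2}}{J}
+\frac{2J^{2}\Lambda^{2}R^{2}}{n}\leq\frac{4\Lambda^{2}R^{2}}{J}
=\frac{R^{2}}{\Lambda},
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k\geq k_{0}$ and $n:=\lfloor kg/(2N)\rfloor$. Since $mk\geq4G_{0}$ and
$g>m/(2D)$, we have $n\geq mk/(8DN)\geq64\Lambda^{9}$. By Lemma \ref{lem:drift}
there is an $l$ with $n\leq l<2n$ and
\[
\Phi(z_{l})+\Lambda\|z_{l+1}-z_{l}\|^{2}\leq\frac{2R^{2}}{n}
\leq\frac{16DNR^{2}}{mk}.
\]
Apply Lemma \ref{lem:period} to $x=z_{l}$. The resulting point $\bar{p}$ lies in
$\mathcal{B}$ and satisfies $\Prox(\bar{p})\leq GR^{2}/(mk)\leq\delta^{2}$. By
(ii), $d(\bar{p},C)\leq\varepsilon/2$. Also,
\[
\|\bar{p}-z_{l}\|^{2}\leq\Lambda\Phi(z_{l})\leq G_{0}R^{2}/(mk)
\leq\varepsilon^{2}/4.
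\]
Since $z_{l}=x^{lN/g}$ and $lN/g\leq k$, we conclude that
$d(x^{k},C)\leq d(z_{l},C)\leq\varepsilon$.
\end{proof}

\begin{corollary}
\label{cor:linear}Let (\ref{eq:reg}) hold on a closed ball $\mathcal{B}$ with
center in $C$, and put $k_{1}:=\lceil(16G\kappa^{2}+17G_{0})/m\rceil$. Then any
$k_{1}$ consecutive iterations of Algorithm \ref{alg}, applied to a point of
$\mathcal{B}$, at least halve its distance to $C$. They use at most
$32G\kappa^{2}+36G_{0}$ projections.
\end{corollary}

\begin{proof}
After at most $N/g\leq G_{0}/m$ iterations a new period begins. Unless the
current point is already in $C$, apply Theorem \ref{thm:main} from there with
$\varepsilon=R/2$ and $\delta=R/(4\kappa)$. Each iteration uses at most $2m$
projections.
\end{proof}

For $D=\lceil\log_{2}\log_{2}(2m)\rceil$ we have $(2m)^{2^{1-D}}\leq4$, which
gives (\ref{eq:main}). The least $D\geq1$ with $2^{1-D}<\epsilon$ gives the
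variant with a polynomial additive term.

\section{Lower bounds for static strings and for randomly drawn
strings\label{sect:lower}}

We first show that the gain in Corollary \ref{cor:linear} is unavailable to
static methods of comparable size, and that little more can be gained.

\begin{theorem}
\label{thm:static}(i) Let $L$ be a natural number,
$K_{L}:=(4L+2)2^{8L^{2}+1}$ and $\kappa^{2}>K_{L}$. For every static method whose
strings have total length at most $Lm$, there are subspaces $C_{1},\dots,C_{m}$
of $\mathbb{R}^{2}$ satisfying (\ref{eq:reg}) and a point $x^{0}\notin C$ such
that
\[
d(x^{k},C)\geq(1-K_{L}/\kappa^{2})^{k}\,d(x^{0},C)\quad\text{for all }k.
\]
Halving the distance thus takes at least $m\kappa^{2}/(2K_{L})$ projections.

(ii) For $\kappa^{2}>3$ there are subspaces of $\mathbb{R}^{2}$ satisfying
(\ref{eq:reg}) and a point $x^{0}\notin C$ with the following property. If a DSAP
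method halves the distance to $C$ in $k$ iterations, and $q_{j}$ is the largest
string length in iteration $j$, then $\sum_{j<k}q_{j}\geq\kappa^{2}/12$.
\end{theorem}

\begin{proof}
Let $I,J$ be disjoint sets of at least $\sigma m$ indices each, where
$\sigma\kappa^{2}>1$. Take two lines through $0$ at the acute angle $\theta$ given
by $1-\cos\theta=1/(\sigma\kappa^{2})$. Let $C_{i}$ be the first line for
$i\in I$, the second for $i\in J$, and $\mathbb{R}^{2}$ otherwise. Then $C=\{0\}$
and $\Prox(x)\geq\sigma(1-\cos\theta)\|x\|^{2}$, which is (\ref{eq:reg}).

Choose $x^{0}\neq0$ in a wedge of angle $\theta$ between the lines. Each
projection preserves this wedge and multiplies norms in it by at least
$\cos\theta$. A convex combination of points of the wedge has norm at least
$\cos\theta$ times the smallest of their norms. So if every $P[t]$,
$t\in\Omega$, is a product of at most $q$ projections, then in the wedge
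\begin{equation}
\|P_{\Omega,w}(x)\|\geq(\cos\theta)^{q+1}\|x\|.\label{eq:wedge}
\end{equation}
Part (ii) follows from Bernoulli's inequality, with $\sigma=1/3$ and
$q_{j}+1\leq2q_{j}$.

For (i), concatenate the strings and cut the result into at most $8L^{2}$ pieces
of length at most $h:=\lceil m/(8L)\rceil$. At least $m/2$ indices occur at most
$2L$ times. By the pigeonhole principle, there is a set $I$ of at least
$\sigma m$ of them, $\sigma:=2^{-8L^{2}-1}$, that all occur in exactly the same
pieces. There are at most $2L$ such pieces, and together they contain at most
$1+2L(h-1)<1+m/4$ distinct indices. Let $J$ consist of the indices that occur in
none of them, so that $|J|\geq m/4$. Projections are idempotent, so each $P[t]$
reduces to a product of at most $4L+1$ projections. Now apply (\ref{eq:wedge}).
\end{proof}

Random projections are fast on each fixed family, so it is natural to try to
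obtain a universal schedule by fixing one random outcome. This fails by a factor
of almost $m$.

\begin{theorem}
\label{thm:random}There are absolute constants $c_{0},K>0$ with the following
property. Let $m^{2}\leq n\leq e^{c_{0}m}$, and let $t=(t_{1},\dots,t_{n})$ have
independent entries, uniform on $\{1,\dots,m\}$. With probability at least
$1-1/n$, there are polyhedral cones $C_{1},\dots,C_{m}\subset\mathbb{R}^{m+1}$
with $C=\{0\}$ that satisfy (\ref{eq:reg}) everywhere with
$\kappa^{2}=Kn\ln n/m$, and a point $x\neq0$ with $\|P[t](x)\|\geq0.99\|x\|$.
\end{theorem}

\begin{proof}
All implied constants are absolute. Taking $c_{0}$ small forces $m$ to be large.

\textit{Step 1: phases.} Extend $t$ to a two-sided independent sequence and cut
it into phases of length $h:=\lfloor m/100\rfloor$, with phase $1$ starting at
$t_{1}$. For $0\leq p\leq\lceil n/h\rceil+1$, let $I_{p}$ be the set of indices
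occurring in phase $p$. Let $F_{p}\subseteq I_{p}$ consist of those that occur
exactly once in the phases $p-2,\dots,p+2$. With $a:=1-(1-1/m)^{h}\leq0.01$, the
expectations of $|I_{p}|$, $|I_{p}\cap I_{q}|$ ($p\neq q$) and $|F_{p}|$ are
\[
am,\qquad a^{2}m,\qquad h(1-1/m)^{5h-1}\geq0.95h.
\]
Each of these numbers depends on at most $m$ entries, and changes by at most $2$
when one entry changes. By the bounded differences inequality \cite{mc89}, it
deviates from its expectation by more than $\lambda$ with probability at most
$2e^{-\lambda^{2}/(2m)}$. Take $\lambda:=(8m\ln n)^{1/2}$. There are at most
$n^{2}$ numbers, so with probability at least $1-1/n$ no such deviation occurs.
Fix such an outcome. Since $\lambda/m\leq(8c_{0})^{1/2}$ is small,
\begin{equation}
|I_{p}|\leq\frac{m}{50},\qquad|F_{p}|\geq\frac{m}{200},\qquad
|I_{p}\cap I_{q}|\leq\frac{m}{5000}\quad(p\neq q).\label{eq:sizes}
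\end{equation}
The vectors $b_{p}:=\mathbf{1}_{I_{p}}-a\mathbf{1}\in\mathbb{R}^{m}$ satisfy
\begin{equation}
\langle b_{p},b_{q}\rangle=a(1-a)m\,\mathbf{1}[p=q]+O(\lambda).\label{eq:gram}
\end{equation}

\textit{Step 2: a path with small steps.} Let $\beta:=K_{1}\lambda/m$, with
$K_{1}$ to be chosen. For $k$ in phase $p$, let $J_{k}$ be the set of elements of
$F_{p}$ met in that phase up to and including time $k$. Put
$\theta_{k}:=\frac{\pi}{2}|J_{k}|/|F_{p}|$ and
\[
v_{k}:=\big(\cos\theta_{k}\,b_{p-1}+b_{p}+\sin\theta_{k}\,b_{p+1}\big)
+\beta\Big(\mathbf{1}_{J_{k}}-\frac{|J_{k}|}{|F_{p}|}\mathbf{1}_{F_{p}}\Big),
\]
with $v_{0}:=b_{0}+b_{1}$. At the end of phase $p$ this equals $b_{p}+b_{p+1}$,
which is also the formula for phase $p+1$ with an empty $J_{k}$. So
$d_{k}:=v_{k}-v_{k-1}$ vanishes unless $t_{k}\in F_{p}$. If $t_{k}\in F_{p}$,
then
\[
d_{k}=d_{k}'+d_{k}'',\qquad
d_{k}'':=\beta\big(\mathbf{1}_{\{t_{k}\}}-\mathbf{1}_{F_{p}}/|F_{p}|\big),
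\]
where $d_{k}'$ is a combination of $b_{p-1}$ and $b_{p+1}$ with coefficients of
modulus at most $\pi/(2|F_{p}|)$. In particular,
$\|d_{k}\|\leq\beta+O(\lambda/m)$.

Fix such a $k$. The vectors $b_{p-1},b_{p},b_{p+1}$ are constant on $F_{p}$,
whereas $d_{k}''$ and the second summand of $v_{k}$ are supported on $F_{p}$ and
have sum zero. Hence the mixed terms in $\langle d_{k},v_{k}\rangle$ vanish, and
(\ref{eq:gram}) gives
\[
|\langle d_{k},v_{k}\rangle|\leq m\Big(1-\cos\frac{\pi}{2|F_{p}|}\Big)
+O(\lambda/m)+\beta^{2}=O(\lambda/m)+\beta^{2}.
\]
Now let $l\neq k$ and $t_{l}=t_{k}$. Then $l$ lies in a phase $q$ with
$|q-p|\geq3$. By (\ref{eq:gram}), the inner product of $d_{k}'$ with the first
summand of $v_{l}$ is $O(\lambda/m)$. The second summand has sum zero, is
supported on $I_{q}$, and has entries of modulus at most $\beta$. By
(\ref{eq:sizes}), its inner product with $d_{k}'$ has modulus at most
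$\pi\beta/25$. Finally, $\langle d_{k}'',v_{l}\rangle/\beta$ is $v_{l}(t_{k})$
minus the mean of $v_{l}$ over $F_{p}$. As $t_{k}\in I_{q}$, this is at least
$1-3/25-2\beta$, again by (\ref{eq:sizes}).

Choose $K_{1}$ large, and then $c_{0}$ so small that $\beta\leq1/100$. Whenever
$d_{k}\neq0$, we obtain
\begin{equation}
\|d_{k}\|\leq2\beta,\quad|\langle d_{k},v_{k}\rangle|\leq\beta/4,\quad
\langle d_{k},v_{l}\rangle\geq\beta/2\ \ (l\neq k,\ t_{l}=t_{k}).
\label{eq:slack}
\end{equation}
Write $\bar{v}$ for the mean of the coordinates of $v$. The definition of
$v_{k}$ and (\ref{eq:sizes}) also give
\begin{equation}
\|v_{k}\|^{2}\leq16m\ \ (k\geq0),\qquad
v_{k}(t_{k})-\bar{v}_{k}\geq1/2\ \ (k\geq1).\label{eq:v}
\end{equation}

\textit{Step 3: the cones.} Put $R^{2}:=1000(m+n\beta^{2})$, and define
\[
s_{n}:=R,\qquad s_{k-1}:=s_{k}+\langle d_{k},v_{k}\rangle/s_{k},\qquad
X_{k}:=(s_{k},v_{k}).
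\]
Then $X_{k}-X_{k-1}$ is orthogonal to $X_{k}$. As long as $s_{k}\geq1$, its
squared norm is at most $5\beta^{2}$ and $s_{k-1}>0$. Backward induction, using
Pythagoras' theorem and (\ref{eq:v}), gives
\[
R^{2}\leq\|X_{k}\|^{2}\leq R^{2}+16m+5n\beta^{2}\leq1.016R^{2},\qquad
0.9R\leq s_{k}\leq1.1R.
\]
Let $C_{i}$ be the convex cone generated by the points $X_{l}$, $1\leq l\leq n$,
with $t_{l}=i$ (and $\{0\}$ if there are none). By (\ref{eq:slack}), whenever
$t_{l}=t_{k}$,
\[
\langle X_{k}-X_{k-1},X_{l}\rangle=\langle d_{k},v_{l}\rangle
-\frac{s_{l}}{s_{k}}\langle d_{k},v_{k}\rangle\geq0,
\]
with equality for $l=k$. Thus $X_{k}=P_{t_{k}}X_{k-1}$, and
$\|P[t](X_{0})\|=\|X_{n}\|\geq0.99\|X_{0}\|$.

It remains to check (\ref{eq:reg}). The functions $\|v\|-s$ and
$s/(4R)-v(i)+\bar{v}$ of $X=(s,v)$ are sublinear and $\sqrt{2}$-Lipschitz. By
(\ref{eq:v}) they are nonpositive on $C_{i}$, so both are at most
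$\sqrt{2}\,d(X,C_{i})$ everywhere. Average over $i$ and put
$\rho:=(2\Prox(X))^{1/2}$. We find $\|v\|-s\leq\rho$ and $s\leq4R\rho$, whence
$\|X\|\leq9R\rho$. Therefore $C=\{0\}$, and (\ref{eq:reg}) holds with
$\kappa^{2}=162R^{2}=O(n\ln n/m)$.
\end{proof}

For example, let $n=\lceil\exp(\ln^{3}m)\rceil$ with $m$ large. On these cones
the $n$ random projections reduce the distance by at most one percent, while by
(\ref{eq:main}) Algorithm \ref{alg} halves it within $O(n\log^{8}m/m)$
projections.

\section{Perturbation resilience of the universal schedule\label{sect:pert}}

Under bounded regularity, Algorithm \ref{alg} is resilient to bounded
perturbations by \cite{cz13}. Its rate survives as well. This is an instance of a
general principle studied in \cite{brz18}, and the direct proof is short.

\begin{theorem}
\label{thm:pert}Let $\beta_{k}\geq0$ be summable, let $\{v^{k}\}\subset H$ be
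bounded, and let $y^{k+1}=P[t^{k}](y^{k}+\beta_{k}v^{k})$. Suppose that
(\ref{eq:reg}) holds on the closed ball $\mathcal{B}$ with center $z\in C$ and
radius $\|y^{0}-z\|+\sum_{k}\beta_{k}\|v^{k}\|$. Then $\{y^{k}\}$ converges in
norm to a point of $C$ and, with $k_{1}$ as in Corollary \ref{cor:linear},
\[
d(y^{k},C)\leq2^{1-k/k_{1}}d(y^{0},C)
+\sum_{j=0}^{k-1}2^{1-(k-j)/k_{1}}\beta_{j}\|v^{j}\|.
\]
\end{theorem}

\begin{proof}
For $l\leq k$, nonexpansivity shows that $y^{k}$ lies within
$\sum_{l\leq j<k}\beta_{j}\|v^{j}\|$ of the unperturbed iterate started from
$y^{l}$ at time $l$. In particular, all $y^{k}$ lie in $\mathcal{B}$. For
$k\geq k_{1}$, Corollary \ref{cor:linear} now gives
\[
d(y^{k},C)\leq\tfrac{1}{2}d(y^{k-k_{1}},C)
+\sum_{j=k-k_{1}}^{k-1}\beta_{j}\|v^{j}\|.
\]
For $k<k_{1}$ we have $d(y^{k},C)\leq d(y^{0},C)+\sum_{j<k}\beta_{j}\|v^{j}\|$.
Iterating these inequalities proves the estimate, so $d(y^{k},C)\rightarrow0$.
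Finally, $\|y^{k}-y^{l}\|\leq2d(y^{l},C)+\sum_{j\geq l}\beta_{j}\|v^{j}\|$ for
$k\geq l$, so the sequence is Cauchy.
\end{proof}

The universal schedule can therefore serve as the feasibility-seeking part of a
superiorized method. Together with Theorem \ref{thm:static}(ii), our results also
bear on the parallel computing that motivated DSAP. As $\kappa\rightarrow\infty$,
one processor running these strings comes within a polylogarithmic factor of the
worst-case time of any DSAP method on any number of processors.

These are statements about complexity. The constants $G$ and $G_{0}$ are far too
large to predict performance on problems of practical size. We do not know whether
the logarithmic factor in (\ref{eq:main}) can be removed, or whether it is
compatible with an additive term polynomial in $m$.

\end{document}
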